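# ON THE CHOICE OF THE NORMALIZATION SET IN METHODS OF FEASIBLE DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Polak's feasible directions algorithm selects its direction from an arbitrary compact set $S$ containing the origin in its interior. We ask which $S$ is fastest. Speed is measured by the worst-case rate on positive definite quadratics of condition number at most $\kappa$, with exact line search, no active constraints, and ties broken unfavourably. In every dimension $n\ge2$, no centrally symmetric set is faster than the ball. For $n\ge 3$, no fixed convex set is more than three times faster as $\kappa\to\infty$. In the plane there is no such limit: an explicit smooth convex set, depending only on $\kappa$, reaches relative accuracy $\delta$ in $O(\sqrt\kappa\,\log(1/\delta))$ iterations.*

## INTRODUCTION

A method of feasible directions is not specified until one has said how its directions are normalized. Zoutendijk [2] listed several normalizations. Polak [1] replaced the list by an arbitrary compact set $S$ with the origin in its interior, proved convergence for all such sets, and suggested the cube or the ball. He required neither convexity nor symmetry. The present paper asks whether this freedom can be used to make the algorithm faster.

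We study the question at a solution where no constraint is active. With the ball, the algorithm is then steepest descent with exact line search. On a quadratic of condition number $\kappa$, each step multiplies the error in the cost by at most Kantorovich's ratio $((\kappa-1)/(\kappa+1))^2$ [3]. This ratio is attained by the zigzag studied by Akaike [4], and it remains valid for smooth strongly convex costs [5]. A set fitted to the Hessian would give Newton's method, so we require $S$ to be chosen first and to serve for all quadratics of condition number at most $\kappa$.

Earlier work on rates takes the normalization as given. Pironneau and Polak [6] analysed four particular methods of feasible directions. For steepest descent in a general norm, upper bounds follow from the equivalence of norms [7, §9.4], and finer ones are known for the $\ell_1$ norm [8]. The familiar ways of beating Kantorovich's ratio use earlier iterates or abandon the exact line search; see [9], [10], [11] and, recently, [12], [13]. We know of no result which optimizes over $S$, or which improves the order $\kappa$ by the choice of $S$ alone.

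We prove three results, in the worst-case sense made precise in Section I.

- Among centrally symmetric sets, convex or not, the ball is optimal for every $n\ge2$ and every $\kappa$ (Section II).
- For $n\ge3$, a fixed convex set gains at most a factor of three over the ball as $\kappa\to\infty$ (Section III).
- For $n=2$, the gain of convex sets is unbounded, and a set chosen in terms of $\kappa$ reduces the number of iterations from order $\kappa$ to order $\sqrt\kappa$ (Section IV). The algorithm still has no memory and still minimizes exactly on every line.

Section II uses the maximal area argument of Auerbach's lemma, in the manner of Day [14] and Taylor [15]. Section III uses Borsuk's antipodal theorem, which accounts for the difference between two and three dimensions.

## I. PRELIMINARY RESULTS

(1) **Problem :** Given continuously differentiable functions $f^0,\dots,f^m$ on $R^n$, $n\ge2$, minimize $f^0(x)$ subject to $f^j(x)\le0$ for $j=1,\dots,m$.

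Throughout, $S$ is a compact subset of $R^n$ with the origin in its interior, and $|\cdot|$ is the Euclidean norm. At a feasible point $x$, algorithm (28) of [1] computes

$$\min_{h\in S}\ \max_{j\in J_\varepsilon(x)}\langle\nabla f^j(x),h\rangle,\qquad J_\varepsilon(x)=\{0\}\cup\{j\ge1\mid f^j(x)\ge-\varepsilon\}.\tag{2}$$

It halves $\varepsilon$ until (2) is less than $-\varepsilon$. It then minimizes $f^0$ on the feasible segment issuing from $x$ in the direction of a minimizing $h$.

Suppose that $\nabla f^0(\hat x)=0$ and $f^j(\hat x)<0$ for all $j\ge1$. The value (2) is at least $\min_{h\in S}\langle\nabla f^0(x),h\rangle$, which tends to zero as $x\to\hat x$. Near $\hat x$, the accepted $\varepsilon$ is therefore so small that $J_\varepsilon(x)=\{0\}$. This leads to the following algorithm, which is exactly that of [1] when $m=0$.

(3) **Algorithm :** Suppose that $x_0$ is given, and set $i=0$.

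*Step 1:* Compute $r_i=-\nabla f^0(x_i)$. If $r_i=0$, stop.

*Step 2:* Choose any $h_i$ which maximizes $\langle r_i,h\rangle$ over $h\in S$.

*Step 3:* Let $x_{i+1}=x_i+t_ih_i$ minimize $f^0$ over $t_i\ge0$. Increase $i$ by one and go to step 1.

A *run* is any sequence which (3) can construct. A finite run is continued by repeating its last element.

Let $Q_\kappa$ be the class of costs $f(x)=\frac12\langle x,Ax\rangle$, with $A$ symmetric, positive definite and of condition number at most $\kappa$. For such a cost,

$$t_i=\frac{\langle r_i,h_i\rangle}{\langle h_i,Ah_i\rangle},\qquad r_{i+1}=r_i-t_iAh_i,\qquad\langle r_{i+1},h_i\rangle=0.\tag{4}$$

The *relative decrease* at step $i$ is

$$1-\frac{f(x_{i+1})}{f(x_i)}=\frac{\langle r_i,h_i\rangle^2}{\langle h_i,Ah_i\rangle\,\langle r_i,A^{-1}r_i\rangle}.\tag{5}$$

(6) *Definition:* The *rate* $\rho(S,\kappa)$ is the supremum of $\limsup_i f(x_i)^{1/i}$ over all $f\in Q_\kappa$ and all runs. The *gain* of $S$ is

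$$\Gamma(S)=\limsup_{\kappa\to\infty}\ \frac\kappa4\,\bigl(1-\rho(S,\kappa)\bigr).$$

We write $\rho_0(\kappa)=((\kappa-1)/(\kappa+1))^2$. The ball centred at the origin has rate $\rho_0(\kappa)$ and gain $1$. Thus $\Gamma(S)$ compares the worst-case number of iterations for the ball with that for $S$, when $\kappa$ is large.

The supremum in (6) includes all choices in step 2. When $S$ is strictly convex, there is only one choice.

All our slow runs will come from the following configuration.

(7) *Definition:* A *zigzag* of $S$ is a quadruple of vectors $(e,z,p,q)$ such that

$$\langle p,e\rangle=\langle q,z\rangle=1,\qquad\langle p,z\rangle=\langle q,e\rangle=0,$$

and such that, for each choice of sign, a positive multiple of $e\pm z$ maximizes $\langle p\pm q,\cdot\rangle$ over $S$. The zigzag is *plane* if, in addition, $|e|=1$, $z\perp e$, $p=e$ and $q=z/|z|^2$.

(8) **Lemma :** Let $(e,z,p,q)$ be a zigzag of $S$, and let $\beta>1$. Suppose that $A$ is symmetric and positive definite, with $Ae=p$ and $Az=\beta q$. Then there is a run with $f(x_{i+1})=\rho_0(\beta)f(x_i)>0$ for all $i$.

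If the zigzag is plane and $\beta=\kappa|z|^2$ with $\kappa\ge1$, such an $A$ exists with condition number $\kappa$.

*Proof:* Suppose that $r_i=c(p\pm q)$ with $c>0$. We may search along $e\pm z$, and (4) gives

$$r_{i+1}=c(p\pm q)-\frac{2c}{1+\beta}(p\pm\beta q)=c\,\frac{\beta-1}{\beta+1}\,(p\mp q).$$

Moreover, $f(x_i)=\frac12\langle r_i,A^{-1}r_i\rangle=\frac12c^2(1+1/\beta)$ for either sign. The first assertion follows by starting from $r_0=p+q$.

For the second, give $A$ the eigenvalue $\kappa$ on $z$ and the eigenvalue $1$ on $z^\perp$. Q.E.D.

## II. SYMMETRIC SETS

Let $|h\wedge h'|$ denote the area of the parallelogram spanned by $h$ and $h'$.

(9) **Theorem :** Let $(h,h')$ maximize $|h\wedge h'|$ on $S\times S$, and let $2\alpha$ be the angle between $h$ and $h'$. Suppose that $\kappa\ge1$ and $\kappa\tan^2\alpha>1$. Then some $f\in Q_\kappa$ has a run with

$$f(x_{i+1})=\rho_0(\kappa\tan^2\alpha)\,f(x_i)>0\qquad\text{for all } i.$$

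Hence $\Gamma(S)\le\cot^2\alpha<\infty$ for every $S$. If $S=-S$, then $\rho(S,\kappa)\ge\rho_0(\kappa)$ for every $\kappa\ge1$.

*Proof:* Since $S$ has an interior, $h$ and $h'$ are independent. Let $g,g'$ be the basis of their span which is dual to $h,h'$. Then $g\perp h'$ and $|g|=1/\operatorname{dist}(h,Rh')$, where $Rh'$ is the line spanned by $h'$. For every $y\in S$,

$$\langle g,y\rangle\le\frac{\operatorname{dist}(y,Rh')}{\operatorname{dist}(h,Rh')}=\frac{|y\wedge h'|}{|h\wedge h'|}\le1=\langle g,h\rangle.$$

Thus $h$ maximizes $\langle g,\cdot\rangle$ over $S$. Likewise, $h'$ maximizes $\langle g',\cdot\rangle$.

Let $e+z$ and $e-z$ be the positive multiples of $h$ and $h'$ of length $1/\cos\alpha$. Then $|e|=1$, $z\perp e$ and $|z|=\tan\alpha$. The vectors $e+z/|z|^2$ and $e-z/|z|^2$ are positive multiples of $g$ and $g'$. We therefore have a plane zigzag, and lemma (8) applies.

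If $S=-S$, the pair $(h,-h')$ is also maximal, so we may assume that $2\alpha\ge\pi/2$. Then $\tan\alpha\ge1$. The last assertion follows because $\rho_0$ is increasing on $[1,\infty)$ and $\rho_0(1)=0$. Q.E.D.

(10) **Corollary :** Fix a number $i$ of iterations. Consider the costs which are strongly convex with modulus $1$ and have a $\kappa$-Lipschitz gradient. Among all sets with $S=-S$, the ball minimizes the worst-case value of

$$\frac{f^0(x_i)-\min f^0}{f^0(x_0)-\min f^0}.$$

*Proof:* By [5], this ratio is at most $\rho_0(\kappa)^i$ for the ball. By theorem (9), it can be at least that large for any symmetric $S$. Q.E.D.

(11) EXAMPLE : Let $S=[-1,1]^n$, the other set suggested in [1]. Take $e=(1,0,\dots,0)$ and $z=(0,1,\dots,1)$. The vectors $e\pm z/(n-1)$ have no zero coordinate and have the same signs as $e\pm z$. This gives a plane zigzag without ties. Hence $\rho(S,\kappa)\ge\rho_0((n-1)\kappa)$ and $\Gamma(S)\le1/(n-1)$.

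## III. CONVEX SETS IN DIMENSION THREE AND HIGHER

Without symmetry, the pair of maximal area may form a very small angle, and theorem (9) then says little. For convex sets in dimension $n\ge3$ there is another source of zigzags.

Let $E\ge1$ be the *eccentricity* of $S$, that is, the ratio of the largest to the smallest distance from the origin to the boundary of $S$.

(12) **Theorem :** Suppose that $n\ge3$ and that $S$ is convex. For $\kappa\ge10^5E^2$,

$$1-\rho(S,\kappa)\le\frac{12}\kappa\Bigl(1+\frac{300E}{\sqrt\kappa}\Bigr).$$

In particular, $\Gamma(S)\le3$.

We shall use Borsuk's theorem in the following form [16, §4]. If $U$ is a bounded, open, symmetric neighbourhood of the origin in a space of dimension at least two, then every continuous odd real function on $\partial U$ has a zero.

(13) **Lemma :** If $n\ge3$ and $S$ is convex, then $S$ has a zigzag with

$$|e|=1,\qquad z\perp e,\qquad|z|\le2E,\qquad|p|\le2,\qquad|q|^2\le3.$$

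*Proof:* Suppose first that the gauge $G$ of $S$ is continuously differentiable away from the origin. Dilations do not affect zigzags, so we may assume that a boundary point $e$ nearest to the origin has $|e|=1$. Then $S$ contains the unit ball, lies in the ball of radius $E$, and is supported at $e$ by the hyperplane $e+e^\perp$. Consequently,

$$|\nabla G|\le1,\qquad G(e+z)\ge\max\{1,|z|/E\}\quad\text{for } z\in e^\perp.\tag{14}$$

For $z\in e^\perp$, put

$$g(z)=\frac{\nabla G(e+z)}{G(e+z)},\qquad\nu(z)=\langle g(z),e\rangle.$$

A positive multiple of $e+z$ maximizes $\langle g(z),\cdot\rangle$ over $S$. Euler's identity gives $\langle g(z),e+z\rangle=1$, so $\nu(0)=1$. By (14), $|g(z)|\le\min\{1,E/|z|\}$. Therefore

$$U=\{z\in e^\perp\mid\min\{\nu(z),\nu(-z)\}>\tfrac12\}$$

is a bounded, open, symmetric neighbourhood of the origin in $e^\perp$.

Since $\dim e^\perp\ge2$, the odd function $\nu(z)-\nu(-z)$ vanishes at some $z\in\partial U$. At this point $\nu(z)=\nu(-z)=\frac12$, and hence $|z|\le2E$. Writing $g=g(z)$ and $g'=g(-z)$, we obtain

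$$\langle g,e\rangle=\langle g',e\rangle=\tfrac12,\qquad\langle g,z\rangle=\tfrac12,\qquad\langle g',z\rangle=-\tfrac12.$$

Thus $p=g+g'$ and $q=g-g'$ complete a zigzag, and $|p|\le2$. The components of $g$ and $g'$ along $e$ cancel in $q$. Their components in $e^\perp$ have length at most $\sqrt3/2$. Hence $|q|\le\sqrt3$.

For a general convex $S$, apply this result to the sum of $S$ and the ball of radius $1/j$, which has a continuously differentiable gauge. As $j\to\infty$, the four vectors remain bounded. The positive multipliers in (7) remain bounded and bounded away from zero. A subsequence therefore converges to a zigzag of $S$ with the stated properties. Q.E.D.

*Proof of theorem (12):* The zigzag of lemma (13) need not be plane, so we must construct a matrix for it. Let

$$\Pi x=x-\langle p,x\rangle e-\langle q,x\rangle z.$$

Then $\Pi e=\Pi z=0$ and $\|\Pi\|\le3+2\sqrt3E\le7E$.

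For $\beta\ge E^2$, put $s=E/\sqrt\beta\le1$ and define the symmetric matrix $A$ by

$$\langle x,Ax\rangle=\langle p,x\rangle^2+\beta\langle q,x\rangle^2+s^{-1}|\Pi x|^2.\tag{15}$$

Then $Ae=p$ and $Az=\beta q$. The largest eigenvalue of $A$ is at most

$$4+3\beta+49\beta s\le3\beta(1+18s).$$

On the other hand, $|x|\le|\langle p,x\rangle|+2E|\langle q,x\rangle|+|\Pi x|$. The Cauchy–Schwarz inequality gives

$$|x|^2\le(1+4s^2+s)\langle x,Ax\rangle\le(1+5s)\langle x,Ax\rangle.$$

Hence $A$ is positive definite, with condition number at most $3\beta(1+113s)$.

Now take

$$\beta=\frac{\kappa}{3(1+300E/\sqrt\kappa)}.$$

Since $\kappa\ge10^5E^2$, we have $\beta\ge\kappa/6>E^2$. Also $113s\le113\sqrt6\,E/\sqrt\kappa\le300E/\sqrt\kappa$, so the condition number of $A$ is at most $\kappa$. By lemma (8),

$$1-\rho(S,\kappa)\le1-\rho_0(\beta)\le4/\beta.$$

Q.E.D.

## IV. ACCELERATION IN THE PLANE

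For $n=2$, the space $e^\perp$ is a line and the preceding argument fails. We first give a nonconvex set which beats the ball and whose rate can be computed exactly.

(16) **Proposition :** Let $S$ consist of the disc of radius $\frac12$ and the five vertices of a regular pentagon inscribed in the unit circle, both centred at the origin. Put $\beta=\kappa\tan^236^\circ$. Then

$$\rho(S,\kappa)=\max\bigl\{\cos^272^\circ,\ \rho_0(\max\{\beta,1\})\bigr\}.$$

Hence $\rho(S,\kappa)<\rho_0(\kappa)$ whenever $\kappa>\cot^236^\circ$, and $\Gamma(S)=\cot^236^\circ\approx1.89$.

*Proof:* Step 2 always selects a vertex, since $\cos36^\circ>\frac12$. For $i\ge1$ we have $r_i\perp h_{i-1}$, so $h_i$ is the neighbour of $h_{i-1}$ on the side to which $r_i$ points.

Let $\gamma_i$ be the angle between $h_{i-1}$ and $h_i$ in the scalar product $\langle\cdot,A\cdot\rangle$. In this scalar product, $x_i$ is orthogonal to $h_{i-1}$, and $x_{i+1}$ is its projection on the line orthogonal to $h_i$. Hence

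$$f(x_{i+1})=f(x_i)\cos^2\gamma_i.$$

By (4), $\langle r_{i+1},h_{i-1}\rangle=-t_i\langle h_{i-1},Ah_i\rangle$. So the run returns to $h_{i-1}$ if $\gamma_i$ is obtuse, continues round the pentagon if $\gamma_i$ is acute, and stops if $\gamma_i$ is a right angle.

Suppose that an infinite run never meets an obtuse angle. Then it uses in turn five acute angles whose sum is $360^\circ$. By the concavity of $\log\cos$, its rate is at most $\cos^272^\circ$. Equality holds for $A=I$.

Suppose instead that it meets an obtuse angle $\gamma$. Then it alternates between two vertices for ever, with rate $\cos^2\gamma$. Choose orthonormal coordinates in which these vertices are proportional to $(1,\pm b)$, where $b=\t an36^\circ$, and scale $A$ so that $\det A=1$. Then $A_{11}\ge\kappa^{-1/2}$ and $A_{22}\le\kappa^{1/2}$, so

$$0>\cot\gamma=\frac{A_{11}-b^2A_{22}}{2b}\ge\frac{1-\beta}{2\sqrt\beta}.$$

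Thus $\beta>1$ and $\cos^2\gamma\le\rho_0(\beta)$. Adjacent vertices span the maximal area, so this bound is attained by theorem (9). Q.E.D.

To obtain an unbounded gain, we perturb the disc asymmetrically and then flatten it. The perturbation makes a zigzagging pair of directions rotate slowly, until one of them passes close to an eigenvector and a large decrease occurs. By theorem (9), some pairs must fail to rotate. The flattening ensures that such pairs can trap the algorithm only when the problem, written in the coordinates of the unflattened set, is much better conditioned than $\kappa$ suggests.

(17) *Definition:* For $0<a\le1$, let

$$\sigma(\varphi)=1-\frac1{100}\Bigl(a^2\cos\varphi+\frac43\cos^3\varphi-\frac45\cos^5\varphi\Bigr).$$

Let $T_a$ be the convex set whose support function in the direction $(\cos\varphi,\sin\varphi)$ is $\sigma(\varphi)$. Put $S_a=DT_a$, where $D=\operatorname{diag}(1,a)$.

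To see that this definition makes sense, put

$$w(\varphi)=a^2+\sin^22\varphi.$$

The function $w$ has period $\pi/2$, and $w\le2$, $|w'|\le2$. Differentiation gives $\sigma'=\frac1{100}w\sin\varphi$. We have $|\sigma-1|\le0.02$ and $|\sigma''|\le0.04$, so $\sigma>0$ and $\sigma+\sigma''>0$. Hence $T_a$ is smooth and strictly convex, with the origin in its interior [17, §2.5]. Its point with outer normal $(\cos\varphi,\sin\varphi)$ has polar angle $\varphi+\omega(\varphi)$, where $\tan\omega=\sigma'/\sigma$.

(18) **Theorem :** Let $n=2$, $0<a\le1$, $S=S_a$ and $N=\lfloor800/a\rfloor$. For every $f\in Q_\kappa$, every run and every $i$,

$$f(x_{i+N})\le\Bigl(1-\frac1{512(1+\kappa a^2)}\Bigr)f(x_i).\tag{19}$$

Consequently, there is an absolute constant $c>0$ such that

$$1-\rho(S_a,\kappa)\ge\frac{ca}{1+\kappa a^2},\qquad\Gamma(S_a)\ge\frac c{4a}.$$

With $a=\kappa^{-1/2}$, the cost is reduced by any factor $\delta\in(0,\frac12]$ in $O(\sqrt\kappa\,\log(1/\delta))$ iterations.

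We have not tried to optimize the constants. The proof measures rotation by the increasing function

$$\tau(\varphi)=\int_0^\varphi\frac{d\xi}{w(\xi)}.$$

(20) **Lemma :** For every $\varphi$,

$$|\omega(\varphi)|\le0.02\,w(\varphi)\le0.04,\tag{21}$$

$$\bigl|100\,[\tau(\varphi+\omega(\varphi))-\tau(\varphi)]-\sin\varphi\bigr|\le0.08,\tag{22}$$

$$\tau(\varphi+\pi/2)-\tau(\varphi)\le\pi/(2a).\tag{23}$$

*Proof:* We have $\tan\omega=w\sin\varphi/(100\sigma)$ and $|\sigma-1|\le0.02$, which gives (21). Since $|\omega-\tan\omega|\le|\tan\omega|^3/3$, we also obtain

$$|100\,\omega/w-\sin\varphi|\le0.03.$$

The increment of $\tau$ in (22) equals $\omega/w(\xi)$ for some $\xi$ with $|\xi-\varphi|\le|\omega|$. By (21) and $|w'|\le2$, the ratio $w(\xi)/w(\varphi)$ lies in $[0.96,1.04]$. This proves (22).

Finally, the left side of (23) equals $\pi/(2a\sqrt{1+a^2})$. Q.E.D.

*Proof of theorem (18):* The last assertions follow from (19) and the inequality $(1-t)^{1/N}\le1-t/N$ for $0\le t\le1$. To prove (19), we may take $i=0$ and assume that $x_0,\dots,x_N$ are nonzero. Since the cost never increases, it suffices to find one of the first $N$ steps with relative decrease at least $1/(512(1+\kappa a^2))$.

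*Step 1: Change of coordinates.* The substitution $x=Dy$ turns the run into a run for the set $T_a$ and the matrix $B=DAD$. From now on, $r_i$ and $h_i$ refer to this run.

Let $b_1\le b_2$ be the eigenvalues of $B$, and put $K=b_2/b_1$. Let $v=(\cos\chi,\sin\chi)$ and $v^\perp$ be orthonormal eigenvectors for $b_1$ and $b_2$. If $\lambda_1\le\lambda_2$ are the eigenvalues of $A$, then $b_1\ge\lambda_1|Dv|^2$ and $b_1b_2=a^2\lambda_1\lambda_2$. Therefore

$$\sqrt K=\frac{\sqrt{b_1b_2}}{b_1}\le\frac{a\sqrt\kappa}{\cos^2\chi+a^2\sin^2\chi}.\tag{24}$$

Since $w(\chi)\le5(\cos^2\chi+a^2\sin^2\chi)$, it follows that

$$w(\chi)\sqrt K\le5a\sqrt\kappa.\tag{25}$$

Suppose that $r_i$ makes an angle $\theta$ with the line $Rv^\perp$. By (21), the angle between $r_i$ and $h_i$ is at most $0.04$. So by (5), the relative decrease at step $i$ is at least

$$\frac1{2(K\sin^2\theta+\cos^2\theta)}\ \ge\ \max\Bigl\{\frac1{2K},\ \frac1{2(1+K\theta^2)}\Bigr\}.\tag{26}$$

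If $|\cos\chi|\ge\frac14$, then $K\le256\kappa a^2$ by (24), and (26) completes the proof. We assume henceforth that $|\cos\chi|<\frac14$. Then $v$ is within $14.5^\circ$ of the vertical axis.

*Step 2: A residual near an eigenvector gives the required decrease.* Let $\varphi_i$ be the polar angle of $r_i$, and put $\omega_i=\omega(\varphi_i)$. Since $r_{i+1}\perp h_i$,

$$\varphi_{i+1}\equiv\varphi_i+\omega_i+\pi/2\pmod\pi.\tag{27}$$

Define real numbers $\psi_i$ by $\psi_0=\varphi_0$ and $\psi_{i+1}=\psi_i+\omega_i$. Then $\psi_i\equiv\varphi_i\pmod{\pi/2}$. Put

$$X=\chi+\tfrac\pi2\mathbb Z,\qquad\Delta=K^{-1/2}+w(\chi),\qquad M=2\lceil360/a\rceil.$$

Note that $M+2\le N$.

Suppose that $\operatorname{dist}(\psi_i,X)\le\Delta$ for some $i\le M$. Then $r_i$ is within an angle $\Delta$ of one of the lines $Rv$ and $Rv^\perp$. Moreover, by (21),

$$|\omega_i|\le0.02\,(w(\chi)+2\Delta)\le\Delta.$$

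By (27), either $r_i$ or $r_{i+1}$ makes an angle $\theta\le2\Delta$ with $Rv^\perp$. By (25),

$$K\theta^2\le4(1+5a\sqrt\kappa)^2\le8+200\kappa a^2.$$

Then (26) gives a relative decrease of at least $1/(400(1+\kappa a^2))$, as required.

It remains to rule out the alternative, namely

$$\operatorname{dist}(\psi_i,X)>\Delta\qquad\text{for } i=0,\dots,M.\tag{28}$$

*Step 3: Under (28), the residuals stay in a half-plane.* Since $\Delta>K^{-1/2}$, (28) gives

$$|\langle r_i,v\rangle|>K^{-1/2}|\langle r_i,v^\perp\rangle|\qquad\text{for } i\le M.$$

By (4), $\langle r_{i+1},B^{-1}r_i\rangle=\langle r_{i+1},B^{-1}r_{i+1}\rangle>0$. That is,

$$\langle r_i,v\rangle\langle r_{i+1},v\rangle+K^{-1}\langle r_i,v^\perp\rangle\langle r_{i+1},v^\perp\rangle>0.$$

For $i<M$, the first term is the larger in absolute value, so it is positive. Replacing $v$ by $-v$ if necessary, we may therefore choose the polar angles so that $|\varphi_i-\chi|<\pi/2$ for all $i\le M$.

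*Step 4: In this half-plane, the residuals rotate.* For $i<M$, (27) now reads $\varphi_{i+1}-\varphi_i=\omega_i\pm\pi/2$. Thus $|\varphi_{i+1}-\varphi_i|/2$ is within $1.2^\circ$ of $45^\circ$. The mean $(\varphi_i+\varphi_{i+1})/2$ is consequently within $46.2^\circ$ of $\chi$, and so within $61^\circ$ of the vertical direction nearest to $v$. It follows that

$$\sin\varphi_i+\sin\varphi_{i+1}=2\sin\frac{\varphi_i+\varphi_{i+1}}2\,\cos\frac{\varphi_{i+1}-\varphi_i}2$$

has the sign of $\sin\chi$. Its absolute value is at least $2\cos61^\circ\cos46.2^\circ>0.6$.

By (22) and the periodicity of $w$, each difference $\tau(\psi_{i+2})-\tau(\psi_i)$ with $i\le M-2$ has this same sign. Its absolute value is at least $(0.6-0.16)/100=0.0044$. Summing over even $i$ gives

$$|\tau(\psi_M)-\tau(\psi_0)|\ge0.0044\cdot\frac{360}a>\frac\pi{2a}.$$

By (23), $|\psi_M-\psi_0|>\pi/2$. Some point of $X$ therefore lies between $\psi_i$ and $\psi_{i+1}$ for some $i<M$. Its distance $d$ from $\psi_i$ satisfies

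$$d\le|\omega_i|\le0.02\,w(\psi_i)\le0.02\,(w(\chi)+2d).$$

Hence $d\le w(\chi)\le\Delta$, which contradicts (28). Q.E.D.

The theorem carries over to the local behaviour of the original algorithm on nonquadratic problems.

(29) **Corollary :** Let $n=2$. Suppose that algorithm (28) of [1], applied to problem (1) with $S=S_a$, constructs an infinite sequence converging to a solution $\hat x$ at which no constraint is active. Suppose that $f^0$ is twice continuously differentiable near $\hat x$, and that its Hessian $A$ at $\hat x$ is positive definite with condition number at most $\kappa$. Then

$$\limsup_{i\to\infty}\ \bigl(f^0(x_i)-f^0(\hat x)\bigr)^{1/i}\le1-\frac{ca}{1+\kappa a^2}.$$

*Proof:* By the discussion following (2), for large $i$ the direction $h_i$ is that of algorithm (3). Since no constraint is active at $x_{i+1}$, we also have $\langle\nabla f^0(x_{i+1}),h_i\rangle=0$.

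Put $F_i=f^0(x_i)-f^0(\hat x)$. Consider a subsequence on which $F_{i+N}/F_i$ tends to a positive limit $L$. The $F_i$ decrease and are comparable to $|x_i-\hat x|^2$. On a further subsequence, therefore,

$$\frac{x_{i+j}-\hat x}{|x_i-\hat x|}\to y_j\ne0\qquad\text{for } j=0,\dots,N.$$

The gradients, rescaled in the same way, tend to $Ay_j$. Since $S_a$ is strictly convex, the maximizer in step 2 depends continuously on a nonzero residual. Hence $y_0,\dots,y_N$ is the beginning of a run for the cost $\frac12\langle y,Ay\rangle$, and $L$ is at most the factor in (19).

Thus $\limsup_i F_{i+N}/F_i$ is at most that factor. Taking $N$-th roots gives the result. Q.E.D.

## CONCLUSION

The generality of the set $S$ in [1] affects the speed of the algorithm, even when no constraint is active. On quadratics, in the worst-case sense of (6), the ball is optimal among symmetric sets. From dimension three on, it is asymptotically within a factor of three of every fixed convex set. In the plane, an asymmetric convex set chosen in terms of $\kappa$ lowers the order of the iteration count to $\sqrt\kappa$.

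Several questions remain open. We do not know whether the factor three in theorem (12) can be replaced by one, or whether $\sqrt\kappa$ is the best order in the plane. Theorem (12) does not cover nonconvex sets, or sets whose eccentricity is of order $\sqrt\kappa$ or larger. Finally, when constraints are active at the solution, the direction depends on more than the convex hull of $S$, and we have not determined the best choice in that case.
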